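# Correlation Robust Influence Maximization with Randomized Seeds: A Complexity Threshold at Edge Probability 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

In correlation robust influence maximization (Chen et al., 2020), only the marginal probability of each edge is known, and an adversary picks the joint distribution after seeing the seed set. We study the problem in which the seed set is drawn at random and the joint distribution cannot depend on the draw. Consider directed networks with $n$ nodes, $k$ seeds and edge probabilities at most $\bar p$. For $\bar p\le 1/4$, the deterministic greedy algorithm is within a constant factor of the best randomized strategy. For $\bar p\le 1/2$, a coin flip between greedy seeds and uniformly random seeds is a $4\sqrt{n/k}$-approximation. Unless NP = RP, no efficient algorithm has ratio $n^{1/2-\varepsilon}$ for any fixed $\bar p>1/4$, and none has ratio $n^{1-\varepsilon}$ when probabilities are unrestricted, even for $k=1$. Under that assumption, this determines the optimal exponent of $n$ for every $\bar p\le1/2$. We also determine the largest possible gain from randomization, up to constants, for every fixed $\bar p\neq 1/2$.

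## 1 Introduction

A diffusion in a social network can be described by a directed graph $G=(V,E)$ on $n$ nodes and a random vector $\tilde{\mathbf c}\in\{0,1\}^E$ of live edges, where edge $(u,v)$ is live with probability $p_{uv}$. A seed set $S$ influences the $R(\tilde{\mathbf c},S)$ nodes reachable from it along live edges, including $S$ itself. Influence maximization asks for at most $k$ seeds that make this number large in expectation. The independent cascade model (Kempe et al., 2003) takes the edges to be independent.

Chen et al. (2020) drop independence and look for seeds that are influential under every joint distribution with the given marginals. They show that the worst case influence of a seed set is efficiently computable and submodular, so the greedy algorithm attains a $1-1/e$ fraction of the optimum.

Their worst distribution, however, is built around the chosen seeds. If correlations come from latent features of a population, they are unknown but do not react to a lottery held by the planner. The best guarantee available from the marginals is then that of a *mixed strategy*, a distribution over seed sets. By the minimax theorem, this is also what a planner could guarantee if she were told the correlations in advance. We ask how much of this guarantee can be attained efficiently. The answer depends sharply on an upper bound $\bar p$ on the edge probabilities.

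**Contributions:**

(1) For $\bar p\le1/4$, one joint distribution is worst for all seed sets simultaneously, up to a factor of at most 2 (Theorem 1). Greedy seeding therefore competes with every mixed strategy.

(2) For $\bar p\le 1/2$, we bound the value of the best mixed strategy in terms of two simple ones, the best deterministic set and a uniformly random set (Theorem 2). This gives a $4\sqrt{n/k}$-approximation algorithm.

(3) Unless NP = RP, the exponent $1/2$ is optimal for every $\bar p\in(1/4,1/2]$, and the trivial exponent $1$ is optimal for unrestricted probabilities (Theorem 3).

(4) The worst ratio between the mixed and deterministic optima is $\Theta((n/k)^{1-1/h})$ when $\frac{h-1}{2h}<\bar p\le\frac{h}{2(h+1)}$ for an integer $h\ge2$. It is $\Theta(n/k)$ when $\bar p>1/2$ (Theorem 4).

Complete proofs are in the supplementary material that follows the references.

## 2 Related Work and Preliminaries

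Randomization can strictly improve distributionally robust decisions (Delage et al., 2019), and in robust submodular maximization it often makes the problem easier. Choosing one seed set against a list of scenarios is highly inapproximable (He and Kempe, 2016). Mixed strategies recover a factor close to $1-1/e$ when the scenarios are listed explicitly or the adversary's problem is tractable (Krause et al., 2011; Staib et al., 2019). With known marginals we find the opposite: the deterministic problem has a constant factor approximation and the mixed one does not. Akbarpour et al. (2018) study uniform seeding under independent diffusion on random networks.

The numbers $\frac{h-1}{2h}$ are known thresholds for the existence of a path with $h$ edges in a dependent random subgraph of the infinite transitive tournament (Fremlin and Talagrand, 1985; Berarducci et al., 2011). We borrow the random ranking that attains them. Ben-Eliezer et al. (2012) show that edge density $1/2$ is the threshold for long cycles in subgraphs of pseudorandom digraphs. Theorem 4 is related to both results, but it requires matching bounds on the number of nodes reached. The idea of proving hardness by list decoding a unique satisfying assignment comes from Sivakumar (1999).

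### 2.1 Preliminaries

Graphs have no loops or parallel edges. Opposite edges are allowed and are separate random variables. We put $p_{uv}=0$ for non-edges and assume $1\le k\le n$.

Let $\Theta$ be the set of distributions on $\{0,1\}^E$ with marginals $(p_{uv})$, and define
$$f^\theta(S)=\mathbb E_\theta R(\tilde{\mathbf c},S),\qquad f^{corr}(S)=\min_{\theta\in\Theta}f^\theta(S),\qquad v_{corr}=\max_{|S|\le k}f^{corr}(S).$$

**Lemma 1** (Chen et al., 2020). *Give edge $(u,v)$ length $1-p_{uv}$. Then $f^{corr}(S)=\sum_{v}[1-\mathrm{dist}(S,v)]^+$. This function is monotone and submodular, and the greedy set $S^g$ of size $k$ satisfies $f^{corr}(S^g)\ge(1-1/e)\,v_{corr}$.*

When $\bar p\le1/2$, every path with two edges has length at least 1, so
$$f^{corr}(S)=|S|+\sum_{v\notin S}\max_{u\in S}p_{uv}.\tag{1}$$

## 3 The Mixed Correlation Robust Influence Function

For a distribution $\mu$ over seed sets of size at most $k$, define
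$$f^{mix}(\mu)=\min_{\theta\in\Theta}\mathbb E_{S\sim\mu}f^\theta(S).$$
Here the adversary knows $\mu$ but not the set drawn from it. Since $\Theta$ is a polytope, the minimax theorem gives
$$v_{mix}:=\max_\mu f^{mix}(\mu)=\min_{\theta\in\Theta}\max_{|S|\le k}f^\theta(S).\tag{2}$$
Clearly $k\le v_{corr}\le v_{mix}\le n$.

By (2), an upper bound on $v_{mix}$ requires one distribution that is bad for all seed sets at once. For small probabilities, a single distribution nearly reproduces the whole function $f^{corr}$.

**Theorem 1.** *Let $0<\bar p\le1/4$ and $a=\frac12(1+\sqrt{1-4\bar p})$. There is $\theta\in\Theta$ such that $f^\theta(S)\le f^{corr}(S)/a$ for every $S\subseteq V$. In particular, $v_{mix}\le 2v_{corr}$.*

Above $1/4$, no constant factor is possible (Theorem 4). Up to $1/2$, however, one additional strategy controls the loss. Let $v_{unif}$ be the value of $f^{mix}$ at the uniform distribution on $k$-subsets of $V$.

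**Theorem 2.** *If $\bar p\le1/2$, then*
$$v_{mix}\le\frac52\sqrt{\frac nk\;v_{corr}\;v_{unif}}.$$

The proof starts from a distribution that is worst for uniform seeding. Under it, few nodes can be much more valuable than average. A single fair coin then shuts either all edges leaving this exceptional set or all edges pointing to its nodes. The bound $\bar p\le 1/2$ allows this without changing any marginal.

## 4 Mixed Strategies: Maximization and Price of Determinism

### 4.1 The Mixed Influence Maximization Problem

An *$\alpha$-approximation* is a randomized polynomial time algorithm that outputs at most $k$ seeds and whose output distribution $\mu$ satisfies $f^{mix}(\mu)\ge v_{mix}/\alpha$. It need not describe $\mu$ or estimate its value. Any set of $k$ nodes is an $(n/k)$-approximation.

**Corollary 1.** *If $\bar p\le1/4$, returning $S^g$ is a $\frac{2e}{e-1}$-approximation. If $\bar p\le1/2$, returning $S^g$ or a uniform $k$-subset, each with probability $1/2$, is a $4\sqrt{n/k}$-approximation.*

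The second algorithm does no optimization beyond the greedy step, yet its exponent cannot be improved.

**Theorem 3.** *Assume NP $\ne$ RP and fix $\varepsilon>0$. The following hold even for $k=1$.*

*(a) For every fixed $\bar p>1/4$, there is no $n^{1/2-\varepsilon}$-approximation on networks with all probabilities at most $\bar p$.*

*(b) With unrestricted probabilities, there is no $n^{1-\varepsilon}$-approximation.*

Hardness of estimating $v_{mix}$ would not imply this, because uniform seeding could be near optimal on the hard instances. Our reductions instead hide a few valuable seeds among many decoys. To avoid a large cascade, the adversary must correlate the edges according to the satisfying assignment of a formula. Doing so starts a large cascade from a seed whose label is a hash of that assignment. A good algorithm must therefore predict the hash.

### 4.2 Price of Determinism

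Let $\mathrm{POD}(\bar p,n,k)$ be the supremum of $v_{mix}/v_{corr}$ over $n$-node networks with probabilities at most $\bar p$ and budget $k$. By (2), it also measures how much a deterministic planner's guarantee can improve if she learns the correlations. Put $t_h=\frac{h-1}{2h}$, so that $t_2,t_3,t_4,\dots$ are $\frac14,\frac13,\frac38,\dots$

**Theorem 4.** *With implied constants depending only on $\bar p$,*
$$\mathrm{POD}(\bar p,n,k)=\begin{cases}\Theta(1)&\text{if }0<\bar p\le1/4,\\ \Theta\big((n/k)^{1-1/h}\big)&\text{if }t_h<\bar p\le t_{h+1}\text{ for an integer }h\ge2,\\ (n/k)^{1-o(1)}&\text{if }\bar p=1/2\text{ and }n/k\to\infty,\\ \Theta(n/k)&\text{if }\bar p>1/2.\end{cases}$$

Two examples with $k=1$ show that both halves of the algorithm in Corollary 1 are needed.

**Example 1:** For a large prime $q$, take the nodes $\mathbb F_q^3$ and the edges $z\to z+(t,t^2,t^3)$ for $t\neq0$, all with probability $0.35$. Every fixed seed can be held to influence $O(n^{1/3})$. Section B shows that a uniform seed influences $\Omega(n)$ nodes in expectation under every correlation. Thus no deterministic choice achieves ratio $O(\sqrt n)$.

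**Example 2:** In an outward star with probabilities $1/2$, the center has influence $(n+1)/2$, while a uniform seed has influence less than $3/2$.

## 5 Conclusions and Extensions

For $\bar p\le1/4$, the model of Chen et al. (2020) loses at most a factor of 2 by letting the adversary see the seeds. Immediately above $1/4$, the loss can be polynomial, and so is the best efficient approximation ratio unless NP = RP. A coin flip between two simple strategies attains the optimal exponent throughout $(1/4,1/2]$.

We have not determined the approximation exponent for fixed $\bar p\in(1/2,1)$. Our results place it between $1/2$ and $1$, since the proof of Theorem 3(b) uses edges of probability one. Theorems 1 and 2 also do not cover undirected ties whose two directions are forced to be live together.

# Supplementary Material

## A Upper Bounds

In this section, $(U_v)_{v\in V}$ are independent uniform variables on $[0,1]$, independent of all other randomness.

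### Proof of Theorem 1

Independently make each node a sender with probability $a$ and a receiver otherwise. Declare $(u,v)$ live if $u$ is a sender, $v$ is a receiver and $U_v\le p_{uv}/\bar p$. Since $a(1-a)=\bar p$, the marginals are correct.

No live path has two edges. So a node $v\notin S$ is reached only if it is a receiver and $U_v\le\max_{u\in S}p_{uv}/\bar p$. This event has probability $\max_{u\in S}p_{uv}/a$. Now apply (1) and (2), and note that $a\ge1/2$. ∎

### Proof of Theorem 2

Let $T$ be a uniform $k$-subset and let $\theta$ attain $v_{unif}$. Draw $\tilde{\mathbf c}\sim\theta$ independently of $T$. Let $\Delta(v)$ be the expected number of nodes reached from $v$ but not from $T$.

By submodularity, the expected influence $u_j$ of a uniform $j$-subset under $\theta$ is concave in $j$, with $u_0=0$. Hence for $k<n$,
$$\sum_v\Delta(v)=(n-k)(u_{k+1}-u_k)\le\frac nk\,v_{unif}.$$
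For $k=n$ the sum is zero, so the bound holds too.

Put $J=\sqrt{(n/k)\,v_{corr}v_{unif}}$ and $\tau=J/v_{corr}$. Both $v_{corr}$ and $v_{unif}$ lie in $[k,n]$, so $\tau\ge1$ and $v_{unif}\le J$. The set $B=\{v:\Delta(v)>\tau\}$ has size at most $nv_{unif}/(k\tau)=J$. For every $W\subseteq V\setminus B$,
$$f^\theta(W)\le v_{unif}+\sum_{v\in W}\Delta(v)\le v_{unif}+\tau|W|.\tag{3}$$

Define a new distribution $\theta'$. Edges with both ends outside $B$ follow $\tilde{\mathbf c}$. For the other edges, toss one independent fair coin.

- An edge $(u,v)$ with $v\in B$ is live if the coin shows heads and $U_v\le2p_{uv}$.
- An edge $(u,v)$ with $u\in B$ and $v\notin B$ is live if the coin shows tails and $U_v\le2p_{uv}$.

Since $\bar p\le1/2$, we have $\theta'\in\Theta$. Fix $S$ with $|S|\le k$.

On heads, no live edge leaves $B$. By (3) applied to $S\setminus B$, the expected influence is at most $|B|+v_{unif}+\tau|S|$.

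On tails, no live edge points to a node of $B$. Let $W$ consist of $S\setminus B$ and the live out-neighbors of $S\cap B$. This set avoids $B$ and is independent of $\tilde{\mathbf c}$. By (1),
$$\mathbb E|W|\le|S\setminus B|+2\big(f^{corr}(S)-|S|\big).$$
Every influenced node lies in $S\cap B$ or is reachable from $W$ in $\tilde{\mathbf c}$. By (3) and $\tau\ge1$, the expected influence is at most $v_{unif}+\tau(2f^{corr}(S)-|S|)$.

Averaging the two cases gives
$$f^{\theta'}(S)\le v_{unif}+|B|/2+\tau v_{corr}\le\tfrac52J,$$
and (2) completes the proof. ∎

### Proof of Corollary 1

The first claim follows from Theorem 1 and Lemma 1. For the second, under any $\theta$ the algorithm obtains at least
$$\frac{(1-1/e)v_{corr}+v_{unif}}2\ \ge\ \sqrt{(1-1/e)\,v_{corr}v_{unif}}\ \ge\ \frac25\sqrt{1-1/e}\,\sqrt{\frac kn}\;v_{mix},$$
and $\frac25\sqrt{1-1/e}>\frac14$. ∎

### Proof of the upper bounds in Theorem 4

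The ratio never exceeds $n/k$, and Theorem 1 covers $\bar p\le1/4$. It remains to treat $\bar p\le\beta:=t_{h+1}$ with $h\ge2$.

Give the nodes independent uniform ranks in $\{0,\dots,h\}$. One node outranks another with probability $\beta$. Declare $(u,v)$ live if $u$ outranks $v$ and $U_v\le p_{uv}/\beta$. This defines $\theta\in\Theta$, under which live paths have at most $h$ edges.

Let $D=f^{corr}(S^g)/k\ge1$. Put $\pi_v=1$ for $v\in S^g$ and $\pi_v=\max_{u\in S^g}p_{uv}$ otherwise. Then $\sum_v\pi_v=kD$. Greedy gains are nonincreasing, so adding any node to $S^g$ gains at most $D$. By (1),
$$\sum_v(p_{uv}-\pi_v)^+\le D\qquad\text{for every }u.\tag{4}$$

Call $v$ *covered* if $U_v\le\pi_v/\beta$. Fix $S$ with $|S|\le k$. In a live path from $S$, discard everything before the last covered node other than the first node, if there is one. This shows that every influenced node ends a live path $v_0,\dots,v_j$ with $v_1,\dots,v_j$ uncovered, where either

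- $v_0\in S$ and $j\le h$, or
- $v_0$ is covered and $j\le h-1$.

For fixed distinct $v_0,\dots,v_j$, the ranks decrease with probability at most $1/(j+1)!$. The condition on $U_{v_i}$ has probability at most $(p_{v_{i-1}v_i}-\pi_{v_i})^+/\beta$ for $i\ge1$, and $v_0$ is covered with probability at most $\pi_{v_0}/\beta$. These events are independent. Summing with (4), and writing $x=D/\beta\le4D$,
$$f^\theta(S)\le k\sum_{j=0}^h\frac{x^j}{(j+1)!}+kx\sum_{j=0}^{h-1}\frac{x^j}{(j+1)!}\le2e^4kD^h.$$
With $y=v_{corr}/k\ge D$, we conclude from (2) that
$$\frac{v_{mix}}{v_{corr}}\le\min\Big\{2e^4y^{h-1},\frac{n}{ky}\Big\}\le(2e^4)^{1/h}\Big(\frac nk\Big)^{1-1/h}.\qquad∎$$

## B Lower Bounds in Theorem 4

An *$(m,d,\lambda)$-expander* is a digraph on $m$ nodes, with all in-degrees and out-degrees equal to $d$, in which the number $e(A,B)$ of edges from $A$ to $B$ always satisfies
$$\Big|e(A,B)-\frac dm|A||B|\Big|\le\lambda d\sqrt{|A||B|}.\tag{5}$$
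If $A\neq\emptyset$ and every node of $A$ has at least $\xi d$ edges into $B$, then (5) gives
$$|B|\ge\min\{\xi m/2,\ (\xi/2\lambda)^2|A|\}.\tag{6}$$

For a prime $q>h$, let $X_{h,q}$ be the digraph on $\mathbb F_q^h$ with edges $z\to z+(t,t^2,\dots,t^h)$ for $t\ne0$. Characters form an orthogonal eigenbasis of its adjacency matrix. Weil (1948) bounds the additive character sum of a polynomial of degree $1\le j<q$ by $(j-1)\sqrt q$. So every nontrivial eigenvalue has modulus at most $(h-1)\sqrt q+1$. By the expander mixing lemma, $X_{h,q}$ is a $(q^h,\,q-1,\,2h/\sqrt q)$-expander.

In both cases below we build a network on $m$ nodes, with $m\le n/k$ and $m=\Omega(n/k)$, in which a uniform seed has influence $\Omega(m)$ under every correlation. We then take $k$ disjoint copies and pad with isolated nodes. One uniform seed per copy gives $v_{mix}=\Omega(n)$. We may assume that $n/k$ is large, since the ratio is always at least 1.

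**The case $t_h<\bar p\le t_{h+1}$.** Use $X_{h,q}$ with all probabilities equal to $\bar p$, where $q$ is the largest prime at most $(n/k)^{1/h}$. Put $\xi=(\bar p-t_h)/3$. For large $q$ we have $h\lambda\le\xi$.

Fix the live edges. Let $Y_0$ be the set of all nodes, and let $Y_{j+1}$ be the set of nodes with at least $\xi d$ live edges into $Y_j$. By induction, $Y_{j+1}\subseteq Y_j$. Put $a_j=|Y_j\setminus Y_{j+1}|/m$ for $j<h$, and $a_h=|Y_h|/m$.

For $j<h$, a node of $Y_j\setminus Y_{j+1}$ has fewer than $\xi d$ live edges into $Y_j$. Bound the number of edges from $Y_j\setminus Y_{j+1}$ to the complement of $Y_j$ by (5). The fraction of live edges is then at most
$$a_h+\xi+h\lambda+\sum_{0\le i<j<h}a_ia_j\ \le\ a_h+2\xi+t_h.$$
This fraction has mean $\bar p$, so $\mathbb Ea_h\ge\xi$.

Start from a node of $Y_h$ and follow live edges successively into $Y_{h-1},\dots,Y_0$. Apply (6) at each step, noting that $\xi/2\lambda\ge1$. The node reaches at least
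$$\min\{\xi m/2,\ (\xi/2\lambda)^{2h}\}=\Omega(q^h)$$
nodes. So a uniform seed has influence $\Omega(m)$. By (1), $v_{corr}\le kq$, and the ratio is $\Omega((n/k)^{1-1/h})$.

Since POD is nondecreasing in $\bar p$, letting $h$ grow gives the claim at $\bar p=1/2$.

**The case $\bar p>1/2$.** Put $p=\min\{\bar p,2/3\}$. By Friedman (2008), for a large even constant $d$ and all large $m$ there is a symmetric $(m,d,\lambda)$-expander with $\lambda\le p-1/2$. Give every directed edge probability $p$.

Let $\rho$ be the fraction of adjacent pairs that are live in both directions, so $\mathbb E\rho\ge2p-1$. Let $A_1,A_2,\dots$ be the components formed by these pairs. By (5),
$$\rho\,dm\le\sum_ie(A_i,A_i)\le\frac dm\sum_i|A_i|^2+\lambda dm.$$
A uniform seed thus has influence at least $\mathbb E\sum_i|A_i|^2/m\ge(p-1/2)m$. By Lemma 1, $v_{corr}\le k(1+d+d^2)$, so the ratio is $\Omega(n/k)$. ∎

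## C Proof of Theorem 3

### C.1 Common tools

Let $\varphi$ be a 3-CNF formula of length $N$ with exactly one satisfying assignment $w$. If $w$ can be found in randomized polynomial time for all such formulas, then NP = RP (Valiant and Vazirani, 1986). We show that either approximation algorithm would find $w$.

Assume that $\varepsilon<1/2$ and that $N$ is large. Set $r=\lceil C\log_2N\rceil$, $M=2^r$ and $Q=r+2$, and take a prime $q$ with $M<q\le2M$. The constant $C$ is chosen last.

We write *poly* for a factor at most $N^K$, and call a quantity *small* if it is at most $N^Kq^{-1/K}$. In each use, $K$ depends only on $\bar p$ and $\varepsilon$, and not on $C$. For random variables, $X\approx Y$ means that $\mathbb E|X-Y|$ is small. Square roots and poly multiples of small quantities are small. The proof uses boundedly many values of $K$, so taking $C$ large makes every small quantity less than $1/(4Q)$.

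**Lemma 2.** *Let $A$ be a uniform binary matrix with $s\ge1$ rows. Suppose a randomized procedure, given $A$, outputs $Aw\in\mathbb F_2^s$ with probability at least $2^{1-s}$. Then $w$ can be found with probability at least $1/2$, using time and calls polynomial in $N$ and $2^s$.*

*Proof.* Given a uniform vector $a$, choose a uniform nonzero $u\in\mathbb F_2^s$ and a uniform $A$ subject to $u^\top A=a^\top$. Then $A$ is uniform and independent of $u$. Guess $\langle a,w\rangle$ to be the inner product of $u$ with the procedure's output.

If the procedure succeeds with probability $\sigma$, the guess is correct with probability
$$\sigma+(1-\sigma)\frac{2^{s-1}-1}{2^s-1}=\frac12+\frac{2^s\sigma-1}{2(2^s-1)}\ge\frac12+2^{-s-1}.$$
Goldreich and Levin (1989) turn a predictor with advantage $\delta$ into a list that contains $w$ with probability at least $1/2$, in time polynomial in $N$ and $1/\delta$. Test each candidate on $\varphi$. ∎

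**The coloring graph.** Given a matrix $A$ with $O(r)$ rows, let $\psi$ be the usual gate-by-gate 3-CNF encoding of "$\varphi(x)$ and $y=Ax$". It has poly size and one satisfying assignment, in which $y=Aw$. We use a standard reduction to build an undirected graph $\Gamma$ of poly size.

- Start with a clique on the $Q$ palette vertices $T,F,P_1,\dots,P_r$. *Restricting* a vertex to part of the palette means joining it to the rest of the palette.
- For each literal $l$, add a vertex restricted to $\{T,F\}$ and joined to the vertex of $\neg l$.
- For each literal $l$ and each $i\le r$, add a vertex $l^{(i)}$ restricted to $\{F,P_i\}$ and joined to $l$.
- For any clause $\chi=l_1\vee\dots\vee l_s$ with $s\le r$, define $\Lambda(\chi)=\{l_1^{(1)},\dots,l_s^{(s)},T,F,P_{s+1},\dots,P_r\}$. For each clause $\chi$ of $\psi$, add a vertex joined to $\Lambda(\chi)$.

In a proper $Q$-coloring, call a literal true if it has the color of $T$. If $l$ is false, then $l^{(i)}$ has the color of $P_i$. Hence $\Lambda(\chi)$ contains all $Q$ colors whenever $\chi$ is false. It follows that every proper coloring encodes the satisfying assignment of $\psi$.

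Conversely, start from that assignment and give $l^{(i)}$ the color of $F$ whenever $l$ is true. This extends to a proper coloring $\kappa_0$ in which $\Lambda(\chi)$ misses a color for every true clause $\chi$, whether or not $\chi$ belongs to $\psi$.

For vertices $v,v'$ of $\Gamma$ and colors $c,c'\in\{1,\dots,Q\}$, say that $(v,c)$ and $(v',c')$ *conflict* if $v=v'$ and $c\ne c'$, or if $v,v'$ are adjacent and $c=c'$.

**Lemma 3.** *Let $\rho_{v,c}\in[0,1]$ be random variables such that $|\mathbb E\rho_{v,c}-1/Q|$ is small and $\rho_{v,c}\rho_{v',c'}\approx0$ for every conflict. Then there is a random coloring $\kappa$, proper except with small probability, whose indicators $I_{v,c}=\mathbf 1\{\kappa(v)=c\}$ satisfy:*

*(i) $\rho_{v,c}\approx I_{v,c}$;*

*(ii) if $\sigma\in[0,1]$ has mean $1/Q$ and $\sigma(1-I_{v,c})\approx0$, then $\sigma\approx I_{v,c}$.*

*Proof.* Let $\kappa(v)$ be a color maximizing $\rho_{v,c}$. For $c\neq\kappa(v)$ we have $\rho_{v,c}^2\le\sum_{c'\ne c}\rho_{v,c}\rho_{v,c'}$, so $\sum_{c\ne\kappa(v)}\rho_{v,c}\approx0$. The sum over all colors has mean 1 up to a small error, and $\rho_{v,\kappa(v)}\le1$. Hence $\rho_{v,\kappa(v)}\approx1$, which proves (i).

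For adjacent $v,v'$ we get $I_{v,c}I_{v',c}\approx\rho_{v,c}\rho_{v',c}\approx0$. A union bound shows that $\kappa$ is proper except with small probability. Part (ii) follows by taking expectations in the identity $|\sigma-I|=2\sigma(1-I)+I-\sigma$. ∎

### C.2 Proof of part (a)

**Construction.** Fix a multiple $g$ of 4 with $1/4+1/g\le\bar p$, and put $b_i=1/2-i/g$ for $0\le i\le g/4$. A base digraph $H$ has a vertex for each pair $(v,c)$, together with groups $G_0,\dots,G_{g/4}$ of $g$ vertices each. Its edges are as follows.

| Edges | Probability |
|---|---|
| Every ordered pair of distinct vertices in $G_i$ | $b_i(1-b_i)\,g/(g-1)$ |
| Every vertex of $G_{i+1}$ to every vertex of $G_i$ | $(1-b_{i+1})\,b_i$ |
| Every $(v,c)$ to every vertex of $G_{g/4}$ | $(1-1/Q)/4$ |
| Both directions between conflicting pairs | $1/Q$ |

All these probabilities are at most $1/4+1/g$.

The *core* of the network replaces each vertex $u$ of $H$ by a *fiber* $\{u\}\times\mathbb F_q^2$. For each edge $(u,u')$ of $H$ and each edge $(z,z')$ of $X_{2,q}$, it has an edge $(u,z)\to(u',z')$ of probability $p_{uu'}$.

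For each $j\in\mathbb F_2^r$, let $\chi_j$ be the clause "$y\ne j$". Add a source $s_j$ and $q$ *relays*, indexed by $t\in\mathbb F_q$. The source points to its relays. For each $v\in\Lambda(\chi_j)$, relay $t$ points to the line $\{t\}\times\mathbb F_q$ in the fiber of $(v,1)$. All these edges have probability $1/Q$.

The network has $n\le\mathrm{poly}\cdot q^2$ nodes and is built without knowing $w$. Write $j^*=Aw$.

**Step 1: under one distribution, only $s_{j^*}$ can be valuable.** Extend $\kappa_0$ by giving each $j\ne j^*$ a color missing from $\Lambda(\chi_j)$, and give $j^*$ any color. Permute the colors uniformly at random.

Mark $(v,c)$ if $v$ has color $c$. Independently mark a uniform subset of size $b_ig$ in each group $G_i$. The live edges are:

- the core edges from an unmarked fiber to a marked fiber;
- the relay edges into a marked fiber;
- the edges out of $s_j$, when $j$ has color 1.

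Conflicting pairs are never both marked, and the marginals agree with the construction. Call this distribution $\theta^*$.

No core node has both a live incoming edge and a live outgoing edge. The same holds for the relays of every $j\ne j^*$. Under $\theta^*$, every seed other than $s_{j^*}$ therefore has influence at most $\mathrm{poly}\cdot q$.

**Step 2: $v_{mix}\ge q^{2-\varepsilon}$.** Otherwise, by (2), some $\theta$ gives every node influence at most $q^{2-\varepsilon}$. Fix such a $\theta$.

Call a core node a *sender* if it has at least $q^{1-\varepsilon/2}$ live outgoing edges, and a *receiver* otherwise. Let $\rho_u$ be the fraction of receivers in fiber $u$.

From a core node, at most two walks with two edges pass through a given middle fiber and end at a given node, because $t+t'$ and $t^2+t'^2$ determine $\{t,t'\}$. From a relay there is at most one such walk. So a core node or relay with $D$ live edges into senders reaches at least $Dq^{1-\varepsilon/2}/\mathrm{poly}$ nodes. It follows that
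$$\mathbb ED/q\ \text{ is small.}\tag{7}$$

Consider the edges lying over an edge $(u,u')$ of $H$. The live ones that leave receivers form a small fraction by definition. The live ones that enter senders form a small expected fraction by (7). All other live ones go from senders to receivers, so (5) gives
$$\mathbb E[(1-\rho_u)\rho_{u'}]\ge p_{uu'}-\text{small}.\tag{8}$$

Let $\beta_i$ be the average of $\rho_u$ over $G_i$. We claim that $\beta_i\approx b_i$ for all $i$. Sum (8) over the edges inside $G_i$ and add the nonnegative diagonal terms. This gives $\mathbb E[\beta_i(1-\beta_i)]\ge b_i(1-b_i)-\text{small}$, or equivalently
$$\mathbb E(\beta_i-b_i)^2\le(1-2b_i)\,\mathbb E(\beta_i-b_i)+\text{small}.\tag{9}$$
Since $b_0=1/2$, the claim holds for $i=0$. Suppose $\beta_i\approx b_i$. Averaging (8) over the edges from $G_{i+1}$ to $G_i$, and using $b_i\ge1/4$, gives $\mathbb E\beta_{i+1}\le b_{i+1}+\text{small}$. Then (9) proves the claim for $i+1$.

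In particular $\beta_{g/4}\approx1/4$. The edges from $(v,c)$ to the last group now give $\mathbb E\rho_{v,c}\le1/Q+\text{small}$. For a conflicting pair $u,u'$, inequality (8) reads
$$\mathbb E\rho_{u'}-\mathbb E[\rho_u\rho_{u'}]\ge1/Q-\text{small}.$$
Together these bounds give both hypotheses of Lemma 3. Let $\kappa$ be the resulting coloring.

For $v\in\Lambda(\chi_{j^*})$, each node in the fiber of $(v,1)$ receives exactly one edge from the relays of $j^*$. Let $\sigma_v$ be the live fraction of these $q^2$ edges, so $\mathbb E\sigma_v=1/Q$. By (7), $(\sigma_v-\rho_{v,1})^+\approx0$. Hence $\sigma_v(1-I_{v,1})\approx0$, and Lemma 3(ii) gives $\sigma_v\approx I_{v,1}$.

Whenever $\kappa$ is proper, the clause $\chi_{j^*}$ is false, so some vertex of $\Lambda(\chi_{j^*})$ has color 1. Therefore $\max_v\sigma_v\approx1$.

If a fraction $\tau$ of the edges out of $s_{j^*}$ is live, this source reaches at least $(\tau+\max_v\sigma_v-1)q^2$ nodes. Since $\mathbb E\tau=1/Q$, its influence is at least $q^2/(2Q)>q^{2-\varepsilon}$. This is a contradiction.

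**Step 3: recovering $w$.** Let $\mu$ be the output distribution of an $n^{1/2-\varepsilon}$-approximation. By Steps 1 and 2,
$$q^{1+\varepsilon}/\mathrm{poly}\ \le\ \mathbb E_{S\sim\mu}f^{\theta^*}(S)\ \le\ \mathrm{poly}\cdot q+n\,\mu(\{s_{j^*}\}).$$
For large $C$, this gives $\mu(\{s_{j^*}\})\ge q^{\varepsilon-1}/\mathrm{poly}\ge2/M$ for every $A$. The label of the returned source is thus a predictor to which Lemma 2 applies. ∎

### C.3 Proof of part (b)

**Construction.** Let $L=\lceil5/\varepsilon\rceil$. Let $A$ consist of blocks $A_1,\dots,A_L$ of $r$ rows each, and split $y$ into $y_1,\dots,y_L$ accordingly. A *gate* is an edge of probability $1/Q$ between two fresh nodes, its start and its end. All other edges have probability 1.

For $1\le i\le L$, stage $i$ has one *module* for each label $(j_i,\dots,j_L)\in(\mathbb F_2^r)^{L-i+1}$. This module has an *entry* node at each position $z\in\mathbb F_q^i$. Stage $L+1$ is a single module consisting of entries indexed by $\mathbb F_q^{L+1}$, which we call *sinks*. The *children* of position $z$ are the $q$ entries with prefix $z$ in the next module, the one labeled $(j_{i+1},\dots,j_L)$.

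At each position $z$ of a module in stage $i\le L$, add the following gates.

- For each $(v,c)$, add a *color gate* of type $(v,c)$. Its end points to the children of $z$.
- Let $\mathcal L$ consist of $T$ and the $r$ literals asserting $y_i=j_i$. For each color $c$, add a directed chain of *test gates*, one of type $(v,c)^*$ for each $v\in\mathcal L$. The entry at $z$ points to the start of each chain, and the end of each chain points to the children of $z$.

Color types conflict as in Section C.1. In addition, $(v,c)^*$ conflicts with $(v,c')$ for every $c'\ne c$. Thus every conflict involves a color type.

Order each conflicting pair of types as $(u,u')$, with $u$ a color type. For each edge $(z,z')$ of $X_{i,q}$, *link* gate $u$ at $z$ with gate $u'$ at $z'$ by adding an edge from the end of each to the start of the other. The network has $n\le\mathrm{poly}\cdot q^{L+1}$ nodes.

**Step 1: under one distribution, only correct labels amplify.** Permute the colors of $\kappa_0$ uniformly. In all modules, make the gates of types $(v,c)$ and $(v,c)^*$ live exactly when $v$ has color $c$. Call this distribution $\theta^*$. Every link from a live gate leads to a dead gate.

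An entry at stage $i\le L$ therefore reaches at most $\mathrm{poly}\cdot q$ nodes of its module. It reaches its children only if a whole chain is live, which requires $j_i=A_iw$.

An arbitrary seed reaches live gates at no more than $2q+1$ positions of its own module: its own position and those linked to it. So it reaches at most $\mathrm{poly}\cdot q^2$ nodes among that module and the entries of the next.

For a seed at stage $i\le L$, let $\ell\in\{0,\dots,L-i\}$ be maximal such that its module has $j_s=A_sw$ for all $i<s\le i+\ell$. Put $\ell=0$ for sinks. The seed's influence under $\theta^*$ is then at most $\mathrm{poly}\cdot q^{\ell+3}$.

**Step 2: $v_{mix}\ge q^L/2$.** Otherwise, by (2), some $\theta$ gives every node influence at most $q^L/2$. In each stage, consider the module whose labels all satisfy $j_s=A_sw$. Let $e_i$ be the fraction of sinks that are not reached from the entry indexed by their prefix in this module of stage $i$. We prove $e_i\approx0$ by downward induction, starting from $e_{L+1}=0$.

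Assume $e_{i+1}\approx0$. Let $\rho_u$ be the live fraction of the gates of type $u$ in the module of stage $i$, so $\mathbb E\rho_u=1/Q$. Write $(m,d,\lambda)$ for the parameters of $X_{i,q}$.

Fix a conflict $(u,u')$, and consider the bipartite graph of links between live gates of these two types. Let $\gamma m$ be the largest number of type $u$ gates in one component. By (5), the graph has at least $(\rho_u\rho_{u'}-\lambda)dm$ links. Summing (5) over its components shows that it has at most $(\gamma+\lambda)dm$ links. Hence
$$\rho_u\rho_{u'}\le\gamma+2\lambda.$$

The ends of those $\gamma m$ color gates all reach one another, and so reach all their children. Each therefore reaches at least $(\gamma-e_{i+1})q^{L+1}$ sinks. Averaging over seeds placed at the ends of type $u$ gates gives
$$\mathbb E[\gamma(\gamma-e_{i+1})]\le\frac1{2q}.$$
Thus $\mathbb E\gamma^2$ is small, and $\rho_u\rho_{u'}\approx0$.

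Apply Lemma 3 to the color types. If $\sigma$ is the live fraction of a test type $(v,c)^*$, then
$$\sigma(1-I_{v,c})\approx\sum_{c'\ne c}\sigma\rho_{v,c'}\approx0,$$
so $\sigma\approx I_{v,c}$. Whenever $\kappa$ is proper, all vertices of $\mathcal L$ have the color $\kappa(T)$, because $j_i=A_iw$. The chain of that color is therefore fully live at all but a small expected fraction of positions. Since $e_i$ is at most $e_{i+1}$ plus this fraction, $e_i\approx0$.

Finally, $e_1\approx0$ implies that one of the $q$ entries in the module of stage 1 has influence greater than $q^L/2$. This is a contradiction.

**Step 3: recovering $w$.** By Step 2, an $n^{1-\varepsilon}$-approximation obtains at least $q^{\varepsilon(L+1)-1}/\mathrm{poly}\ge q^4/\mathrm{poly}$ under $\theta^*$. By Step 1, its seed satisfies $\mathbb E\,q^\ell\ge q/\mathrm{poly}$. This remains true after averaging over a uniform $A$.

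The case $\ell=0$ contributes at most 1, and there are at most $L^2$ pairs $(i,\ell)$ with $\ell\ge1$. For large $C$, one such pair therefore occurs with probability at least
$$q^{1-\ell}/\mathrm{poly}\ \ge\ 2M^{-\ell}.$$
For this pair, consider the following procedure. Given $A_{i+1},\dots,A_{i+\ell}$, it samples the other blocks and runs the algorithm. If the seed lies at stage $i$, it returns the seed's labels $j_{i+1},\dots,j_{i+\ell}$, and otherwise it returns an arbitrary value. This procedure satisfies Lemma 2 with $s=r\ell$. Trying all pairs $(i,\ell)$ finds $w$ in randomized polynomial time. ∎
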